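\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\EXP}[1]{\mathsf{E}\!\left[#1\right]}

\begin{document}
\title{A short pathwise analysis of iterative regularized\\ stochastic mirror descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex models in learning and inverse problems often have many minimizers, and a secondary objective is used to choose among them. For the case where both objectives are stochastic and nondifferentiable, Amini and Yousefian introduced iterative regularized stochastic mirror descent (IR-SMD). They proved that its averaged iterate converges to the selected solution almost surely and in mean, and that the expected inner level gap is ${\cal O}(1/N^{0.5-\delta})$. Their convergence proof tracks the minimizers of a sequence of regularized problems, and their rate comes from a separate argument. We deduce all three conclusions from one estimate: a single integrable random variable bounds the stepsize-weighted sum of the regularized gaps over every block of consecutive iterations. No regularized minimizer and no recursive convergence lemma appears in the proof. It also shows that the rate holds along almost every sample path.
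\end{abstract}

\section{Introduction}
Consider a stochastic convex program over a compact convex set $X\subset\mathbf R^n$,
\begin{equation}\label{Pf}\tag{$P_f$}
\mbox{minimize}\quad f(x)\triangleq\EXP{F(x,\xi)}\qquad\mbox{subject to}\quad x\in X,
\end{equation}
where $\xi$ is a random vector. When only sampled subgradients are available, the standard method for \eqref{Pf} is stochastic mirror descent with averaging \cite{NJLS,NL}. If the problem has several minimizers, this method offers no way to prefer one of them. A preference can be expressed by a second convex function $h$, which leads to the bilevel problem
\begin{equation}\label{Pfh}\tag{$P_f^h$}
\mbox{minimize}\quad h(x)\triangleq\EXP{H(x,\xi)}\qquad\mbox{subject to}\quad x\in\argmin_{y\in X}f(y).
\end{equation}
The IR-SMD method of Amini and Yousefian \cite{AY} solves \eqref{Pfh} by taking, at iteration $k$, one stochastic mirror step of size $\gamma_k$ on $f+\lambda_kh$, where $\lambda_k$ decreases to zero. The purpose of this paper is to give a short proof of their main theorem.

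\subsection{Example problems}
Two applications from \cite{AY} show why noise and nondifferentiability matter.

\noindent(i) \textbf{Sparse classification:} $f$ is the average hinge loss over a large data set, and $h$ is the elastic net penalty $\|x\|_1+\mu\|x\|_2^2$.

\noindent(ii) \textbf{Two-stage programs:} $f$ is the expected constraint violation over finitely many scenarios, and $h$ is the expected cost.

\subsection{Existing methods}
The delicate conclusion is almost sure convergence. The usual supermartingale argument needs the progress made in each step to be nonnegative up to a summable error. Here $h$ can fall below its optimal value at infeasible points. The evident bound on the resulting error has order $\gamma_k\lambda_k$, which is not summable. We review how earlier analyses proceed.

\subsubsection{Tracking an auxiliary trajectory}
In \cite{AY}, the iterate is compared with the minimizer $x^*_{\lambda_k}$ of $f+\lambda_kh$. The authors bound the movement of this point and identify its limit (Proposition 1 there). They derive a contraction for the Bregman distance to the moving point (Lemma 6), apply a lemma of Polyak under six conditions on the parameters (Propositions 2 and 3), and pass to averages (Theorem 1). The rate is then proved from a different inequality (Lemma 10). Regularized minimizers also underlie the later almost sure results in \cite[Section 4]{KY} and \cite{KWD}, while \cite{CF} compares the iterates with a noise-free run of the method. These three results assume smoothness, but they allow unbounded domains, which we do not.

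\subsubsection{Error bounds in expectation}
Kaushik and Yousefian \cite[Proposition 3.2]{KY} compare the iterate with a fixed point. They sum the one-step inequality with two sets of weights, $\gamma_k^{r-1}$ and $\gamma_k^{r-1}/\lambda_k$, where $r$ is the averaging exponent, and so bound the expected error at both levels. See \cite{JYE} for a stochastic extragradient method in the same line. This is the closest earlier argument, and our two sets of weights are taken from it. Its bounds hold in expectation and do not by themselves give almost sure convergence.

\subsubsection{Error bounds with high probability}
Giang-Tran, Shafiee and Ho-Nguyen \cite{GSH} bound both errors at all iterations simultaneously and deduce asymptotic convergence. We follow the same overall plan. Their bounds concern a variance-reduced conditional gradient method. They rest on smoothness, sub-Gaussian noise, concentration inequalities and a union bound, so they do not cover the setting of \cite{AY}.

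\begin{table}[t]
\centering\small
\caption{Routes to almost sure convergence in selection problems}\label{tab}
\begin{tabular}{l|c|l|l}
Reference & Smoothness & Outer objective & Route\\ \hline\hline
Amini \& Yousefian \cite{AY} & no & strongly convex & regularized minimizers\\
Kaushik \& Yousefian \cite{KY} & yes & strongly convex & regularized minimizers\\
Kassing et al.\ \cite{KWD} & yes & squared norm & regularized minimizers\\
Colao \& Foglia \cite{CF} & yes & squared distance & noise-free run\\
Giang-Tran et al.\ \cite{GSH} & yes & convex & concentration, union bound\\
\textbf{This paper} & no & convex (Remark \ref{rem:more}) & one bound on block sums\\ \hline
\end{tabular}
\end{table}

\subsection{Main contributions}
We prove Theorems 1 and 2 of \cite{AY} for the full range of their parameters, and we keep their numbering. Table \ref{tab} compares the approaches. Our idea is to sum the one-step inequality \emph{before} introducing weights or expectations. This gives one integrable random variable $R$ that bounds the sum over every block of consecutive iterations (Lemma \ref{lem:block}). The signs of the terms play no role, and the bound passes to any monotone weights. Both errors are thus bounded on each sample path in terms of $R$. Compactness then gives convergence, and taking an expectation gives the rate.

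The tools are classical: the mirror descent inequality, Abel's inequality, and Doob's inequality. We prove the first two and quote the third. Controlling a martingale series and then summing by parts is familiar from Kolmogorov's strong law of large numbers and from stochastic approximation \cite{KC}. Pathwise rates for averaged single-level mirror descent appear, for example, in \cite{ACF}. Our contribution is the observation that this device, combined with the weights of \cite{KY}, replaces the whole trajectory analysis.

Section \ref{sec:prel} contains the assumptions and Section \ref{sec:alg} recalls the method. Convergence is proved in Section \ref{sec:conv} and the rate in Section \ref{sec:rate}. Section \ref{sec:end} concludes. The appendix, on which neither theorem depends, treats the unaveraged iterates.

\medskip\noindent\textbf{Notation:} $\|\cdot\|$ is any norm on $\mathbf R^n$, $\|\cdot\|_*$ is its dual, and $d_X$ is the diameter of $X$. The optimal values of \eqref{Pf} and \eqref{Pfh} are $f^*$ and $h^*$, and $\Delta\triangleq h^*-\min_Xh\ge0$. Sums and maxima over $k<N$ start at $k=0$.

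\section{Preliminaries}\label{sec:prel}
Fix a continuously differentiable function $\omega$ on $X$ that is strongly convex with parameter $\mu_\omega>0$. Its Bregman distance and prox mapping are
\begin{align*}
D(x,z)&\triangleq\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle\ \ge\ \tfrac{\mu_\omega}{2}\|x-z\|^2,\\
\mathcal P_X(x,y)&\triangleq\argmin_{z\in X}\{\langle y,z\rangle+D(x,z)\}.
\end{align*}
The following inequality is standard (cf.\ \cite{NJLS}).

\begin{lemma}[\textbf{One mirror step}]\label{lem:step}
Let $x,z\in X$, $y\in\mathbf R^n$, and $x^+=\mathcal P_X(x,y)$. Then
\[
\langle y,x-z\rangle\le D(x,z)-D(x^+,z)+\frac{\|y\|_*^2}{2\mu_\omega}.
\]
\end{lemma}
\begin{proof}
The optimality condition for $x^+$ and the definition of $D$ give
\[
\langle y,x^+-z\rangle\le\langle\nabla\omega(x^+)-\nabla\omega(x),z-x^+\rangle=D(x,z)-D(x^+,z)-D(x,x^+).
\]
Add to this $\langle y,x-x^+\rangle\le\frac{\|y\|_*^2}{2\mu_\omega}+\frac{\mu_\omega}{2}\|x-x^+\|^2\le\frac{\|y\|_*^2}{2\mu_\omega}+D(x,x^+)$.
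\end{proof}

Our hypotheses on the problem are those of \cite{AY}.

\begin{assumption}[\textbf{Problem data}]\label{as:prob}
\leavevmode
\begin{itemize}
\item[(a)] $X$ is a nonempty compact convex set, on which $f$ is convex and $h$ is strongly convex.
\item[(b)] For each $x\in X$, the sampled subgradients $g_F(x,\xi)$ and $g_H(x,\xi)$ satisfy
\begin{align*}
g_f(x)&\triangleq\EXP{g_F(x,\xi)}\in\partial f(x),&\EXP{\|g_F(x,\xi)\|_*^2}&\le C_F^2,\\
g_h(x)&\triangleq\EXP{g_H(x,\xi)}\in\partial h(x),&\EXP{\|g_H(x,\xi)\|_*^2}&\le C_H^2.
\end{align*}
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:unique}
By (b) and Jensen's inequality, $f(x)-f(y)\le\langle g_f(x),x-y\rangle\le C_F\|x-y\|$ on $X$. So $f$ is continuous on $X$, and likewise $h$. Hence $\argmin_Xf$ is nonempty, compact and convex, and the strongly convex function $h$ has exactly one minimizer $x_h^*$ on it. In other words, $x_h^*$ is the only $x\in X$ with $f(x)\le f^*$ and $h(x)\le h^*$.
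\end{remark}

\section{Algorithm outline}\label{sec:alg}
Starting from a possibly random $x_0\in X$, the IR-SMD method computes
\[
G_k:=g_F(x_k,\xi_k)+\lambda_kg_H(x_k,\tilde\xi_k),\qquad x_{k+1}:=\mathcal P_X(x_k,\gamma_kG_k).
\]
For a fixed real exponent $r$, its output is the weighted average
\[
\bar x_N:=\frac1{S_N}\sum_{k<N}\gamma_k^rx_k,\qquad\hbox{where } S_N\triangleq\sum_{k<N}\gamma_k^r.
\]
This is the closed formula in \cite{AY}. The pseudocode there shifts $N$ by one, which affects neither theorem.

\begin{assumption}[\textbf{Samples and parameters}]\label{as:alg}
\leavevmode
\begin{itemize}
\item[(a)] $\xi_0,\tilde\xi_0,\xi_1,\tilde\xi_1,\dots$ are independent copies of $\xi$, drawn independently of $x_0$.
\item[(b)] $\gamma_k=\gamma_0(k+1)^{-a}$ and $\lambda_k=\lambda_0(k+1)^{-b}$, where $\gamma_0,\lambda_0>0$, $a>0.5$, $b>0$, and $a+b<1$.
\end{itemize}
\end{assumption}

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $x_0$ and the samples with index less than $k$. Then $x_k$ is $\mathcal F_k$-measurable. With $C\triangleq C_F+\lambda_0C_H$, independence and Minkowski's inequality give
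\begin{equation}\label{eq:oracle}
g_k\triangleq\EXP{G_k\mid\mathcal F_k}=g_f(x_k)+\lambda_kg_h(x_k),\qquad\EXP{\|G_k\|_*^2}\le C^2.
\end{equation}

\section{Convergence analysis}\label{sec:conv}
We work with the regularized gap
\[
e_k\triangleq f(x_k)-f^*+\lambda_k\big(h(x_k)-h^*\big),
\]
which can have either sign. We will use Doob's inequality \cite[Section 14.11]{W}: every square-integrable martingale $\{M_k\}$ satisfies $\EXP{\sup_kM_k^2}\le4\sup_k\EXP{M_k^2}$.

\begin{lemma}[\textbf{A bound on all block sums}]\label{lem:block}
Under Assumptions \ref{as:prob} and \ref{as:alg}, there is a random variable $R\ge0$ with $\EXP R<\infty$ such that
\[
\sum_{k=\ell}^m\gamma_ke_k\le R\qquad\hbox{for all }0\le\ell\le m.
\]
\end{lemma}
\begin{proof}
Put $D_k\triangleq D(x_k,x_h^*)$ and $M_k\triangleq\sum_{j<k}\gamma_j\langle g_j-G_j,x_j-x_h^*\rangle$. The subgradient inequalities for $f$ and $h$ give $e_k\le\langle g_k,x_k-x_h^*\rangle$. Write $g_k=G_k+(g_k-G_k)$ and apply Lemma \ref{lem:step} with $y=\gamma_kG_k$ to obtain
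\begin{equation}\label{eq:step}
\gamma_ke_k\le(D_k-D_{k+1})+(M_{k+1}-M_k)+\frac{\gamma_k^2\|G_k\|_*^2}{2\mu_\omega}.
\end{equation}
Summing from $\ell$ to $m$ proves the asserted inequality with
\[
R\triangleq\max_{x\in X}D(x,x_h^*)+2\sup_k|M_k|+\sum_{k=0}^\infty\frac{\gamma_k^2\|G_k\|_*^2}{2\mu_\omega}.
\]
The first term is a finite constant, by compactness. Since $a>0.5$, we have $\Gamma\triangleq\sum_k\gamma_k^2<\infty$, so by \eqref{eq:oracle} the third term has mean at most $C^2\Gamma/(2\mu_\omega)$. For the second term, note that $M_{k+1}-M_k=\EXP{Y_k\mid\mathcal F_k}-Y_k$, where $Y_k\triangleq\gamma_k\langle G_k,x_k-x_h^*\rangle$. Thus $\{M_k\}$ is a martingale with $\EXP{M_k^2}\le\sum_j\EXP{Y_j^2}\le C^2d_X^2\Gamma$. Doob's inequality gives $\EXP{\sup_k|M_k|}\le2Cd_X\sqrt\Gamma$.
\end{proof}

The next step is deterministic. It turns the block bound into error bounds at both levels.

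\begin{proposition}[\textbf{Pathwise error bounds}]\label{prop:path}
Under Assumptions \ref{as:prob} and \ref{as:alg}, there is a deterministic constant $K$ such that, for all $N\ge1$,
\begin{align}
f(\bar x_N)-f^*&\le KR\left(S_N^{-1}+N^{a-1}\right)+\frac{\Delta}{S_N}\sum_{k<N}\gamma_k^r\lambda_k,\label{eq:f}\\
h(\bar x_N)-h^*&\le KR\left(S_N^{-1}+N^{a+b-1}\right).\label{eq:h}
\end{align}
\end{proposition}
\begin{proof}
Let $\{w_k\}$ be positive and monotone. Each set $\{k<N: w_k>t\}$ consists of consecutive integers, and it is empty for $t\ge w_0+w_{N-1}$. Lemma \ref{lem:block} therefore yields Abel's inequality in the form
\begin{equation}\label{eq:abel}
\sum_{k<N}w_k\gamma_ke_k=\int_0^{w_0+w_{N-1}}\sum_{k<N:\,w_k>t}\gamma_ke_k\;dt\le R\,(w_0+w_{N-1}).
\end{equation}
Since $h(x_k)\ge h^*-\Delta$ and $f(x_k)\ge f^*$, the definition of $e_k$ gives
\[
f(x_k)-f^*\le e_k+\Delta\lambda_k,\qquad h(x_k)-h^*\le e_k/\lambda_k.
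\]
Average these inequalities with weights $\gamma_k^r/S_N$ and use the convexity of $f$ and $h$. Then apply \eqref{eq:abel} with $w_k=\gamma_k^{r-1}$ and with $w_k=\gamma_k^{r-1}/\lambda_k$, respectively. Both sequences are monotone, being constant multiples of powers of $k+1$. We obtain
\begin{align*}
f(\bar x_N)-f^*&\le\frac R{S_N}\left(\gamma_0^{r-1}+\gamma_{N-1}^{r-1}\right)+\frac\Delta{S_N}\sum_{k<N}\gamma_k^r\lambda_k,\\
h(\bar x_N)-h^*&\le\frac R{S_N}\left(\frac{\gamma_0^{r-1}}{\lambda_0}+\frac{\gamma_{N-1}^{r-1}}{\lambda_{N-1}}\right).
\end{align*}
Each of the last $\lceil N/2\rceil$ terms of $S_N$ is at least $2^{-a|r|}\gamma_{N-1}^r$, so $\gamma_{N-1}^r/S_N={\cal O}(1/N)$. As $\gamma_{N-1}=\gamma_0N^{-a}$ and $\lambda_{N-1}=\lambda_0N^{-b}$, both bounds follow.
\end{proof}

\begin{theorem}[\textbf{Almost sure and mean convergence of the averages}]\label{thm:conv}
Suppose that Assumptions \ref{as:prob} and \ref{as:alg} hold and that $ar\le1$. Then
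\begin{itemize}
\item[(i)] $\bar x_N\to x_h^*$ almost surely;
\item[(ii)] $\EXP{\|\bar x_N-x_h^*\|}\to0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Since $ar\le1$, we have $S_N\to\infty$. Together with $\lambda_k\to0$, this shows that the weighted mean $S_N^{-1}\sum_{k<N}\gamma_k^r\lambda_k$ tends to zero. Also $a+b<1$. Hence the right-hand sides of \eqref{eq:f} and \eqref{eq:h} tend to zero on the event $\{R<\infty\}$, which has probability one. On this event, by continuity, every accumulation point $x$ of $\{\bar x_N\}$ satisfies $f(x)\le f^*$ and $h(x)\le h^*$. By Remark \ref{rem:unique}, $x=x_h^*$. As $X$ is compact, $\bar x_N\to x_h^*$.

\noindent(ii) Since $\|\bar x_N-x_h^*\|\le d_X$, this follows from (i) by bounded convergence.
\end{proof}

\section{Rate analysis}\label{sec:rate}
The rate is already contained in \eqref{eq:f}. Evaluating that bound completes the proof of the main theorem of \cite{AY}.

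\begin{theorem}[\textbf{Convergence and rate of IR-SMD}]\label{thm:rate}
Suppose that Assumptions \ref{as:prob} and \ref{as:alg}(a) hold. Take any $0<\delta<0.5$, $r<1$ and $\gamma_0,\lambda_0>0$, and set
\[
\boxed{\gamma_k=\frac{\gamma_0}{(k+1)^{0.5+0.5\delta}},\qquad\lambda_k=\frac{\lambda_0}{(k+1)^{0.5-\delta}}.}
\]
Then
\begin{itemize}
\item[(i)] $\bar x_N\to x_h^*$ almost surely;
\item[(ii)] $\EXP{\|\bar x_N-x_h^*\|}\to0$;
\item[(iii)] $0\le\EXP{f(\bar x_N)}-f^*={\cal O}\left(1/N^{0.5-\delta}\right)$.
\end{itemize}
\end{theorem}
\begin{proof}
Here $a=0.5+0.5\delta$ and $b=0.5-\delta$, so $a+b=1-0.5\delta$ and Assumption \ref{as:alg}(b) holds. Moreover,
\[
ar<ar+b<a+b<1.
\]
Parts (i) and (ii) thus follow from Theorem \ref{thm:conv}. For every $s<1$, the sum $\sum_{j=1}^Nj^{-s}$ has exact order $N^{1-s}$. So $S_N$ has order $N^{1-ar}$, and $\sum_{k<N}\gamma_k^r\lambda_k$ has order $N^{1-ar-b}$. Since $ar-1<a-1<-b$, inequality \eqref{eq:f} gives a deterministic constant $K'$ such that
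\begin{equation}\label{eq:rate}
0\le f(\bar x_N)-f^*\le K'(1+R)\,N^{-b}\qquad\hbox{for all }N\ge1.
\end{equation}
Taking expectations proves (iii).
\end{proof}

\begin{remark}\label{rem:more}
The argument gives somewhat more than the theorems of \cite{AY}.
\begin{itemize}
\item[(a)] By \eqref{eq:rate}, the rate in (iii) also holds almost surely.
\item[(b)] In \cite{AY}, $\nabla\omega$ is assumed to be $L_\omega$-Lipschitz and $\gamma_0\lambda_0\le L_\omega/\mu_h$, where $\mu_h$ is the strong convexity parameter of $h$. We used neither condition.
\item[(c)] Strong convexity of $h$ served only to make $x_h^*$ unique. If $h$ is merely convex, let $x_h^*$ be any solution of \eqref{Pfh}. The same proof gives (iii), and shows that the distance from $\bar x_N$ to the solution set of \eqref{Pfh} tends to zero almost surely and in mean.
\end{itemize}
\end{remark}

\section{Conclusions}\label{sec:end}
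The convergence and rate theorem for IR-SMD follows from a single bound on block sums of the regularized gap. One set of monotone weights turns this bound into an estimate for $f$, and another turns it into an estimate for $h$. Both estimates hold on each sample path with an integrable constant, so they deliver the almost sure statement and the statements in expectation together.

\appendix
\section{The unaveraged iterates}
An intermediate result of \cite{AY} is that $x_k$ itself converges. We did not need this fact, but it too follows from \eqref{eq:step}. The proof adapts a last-visit argument used for deterministic methods by Cabot \cite{Cab} and Solodov \cite{Sol}.

\begin{proposition}[\textbf{Convergence without averaging}]
Under Assumptions \ref{as:prob} and \ref{as:alg}, $x_k\to x_h^*$ almost surely.
\end{proposition}
\begin{proof}
A martingale bounded in $L^2$ converges almost surely \cite[Section 12.1]{W}. So \eqref{eq:step} has the form
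\[
D_{k+1}\le D_k-\gamma_ke_k+\varepsilon_k,
\]
where $\sum_k\varepsilon_k$ converges almost surely. Fix such a sample path and a number $\eta>0$. By compactness and Remark \ref{rem:unique}, there is $c>0$ such that $\max\{f(x)-f^*,h(x)-h^*\}\ge c$ whenever $D(x,x_h^*)\ge\eta$. Hence, for all large $k$,
\[
D_k\ge\eta\quad\Longrightarrow\quad e_k\ge\min\{c-\Delta\lambda_k,\ c\lambda_k\}=c\lambda_k.
\]
Since $\sum_k\gamma_k\lambda_k=\infty$ and $D_k\ge0$, it follows that $D_k<\eta$ infinitely often. For large $N$, let $m$ be the last index below $N$ with $D_m<\eta$, so that $m\to\infty$ as $N\to\infty$. We have $e_m\ge-\Delta\lambda_m$, and $e_k\ge0$ for $m<k<N$. Summing from $m$ to $N-1$ gives
\[
D_N\le\eta+\Delta\gamma_m\lambda_m+\sum_{k=m}^{N-1}\varepsilon_k.
\]
Thus $\limsup_ND_N\le\eta$. As $\eta$ is arbitrary and $D_N\ge\frac{\mu_\omega}2\|x_N-x_h^*\|^2$, the claim follows.
\end{proof}
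\end{document}
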